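# Dealing bundles in turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fair distributions of an ordered row of bundles, with $m$ kinds of items, among $r$ persons who take the unbroken bundles in turns. We show that it can be necessary to set aside at least $mr\ln(r/2)$ bundles, although breaking $(r-1)m$ suffices without turns. The exact worst case is $3m$ for three persons and $5m$ for four. It is $\binom r2m$ if $r$ is prime and arbitrary continuous valuations are allowed. For a prescribed order, we show that the number of bad cuts in Soberón's cyclic distributions is optimal for odd primes $r$, and we determine how many full bundles these distributions can guarantee when $r=3$. We also prove a Hobby–Rice theorem for rotations by an arbitrary angle, which is optimal up to an absolute constant.

## 1. Introduction

When two thieves split a necklace, they can always take the pieces in turns. This is the content of the Hobby–Rice theorem [HR65]: any $m$ absolutely continuous measures on an interval can be halved with $m$ cuts, giving the pieces alternately to each thief. Alishahi and Meunier proved a discrete counterpart for colored paths [AM17]. For $r$ thieves, Alon showed that $(r-1)m$ cuts suffice [Alo87], but his theorem says nothing about the order in which the thieves are served.

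Soberón [Sob25] recently used turns to distribute bundles of goods. In his setting, $r$ children share $n$ cookies with $m$ kinds of frosting. A distribution is *fair* if every child gets a $1/r$ fraction of every kind. He proved that $(r-1)m$ cuts allow a fair distribution in which everyone gets roughly $n/r-mr/2$ full cookies, and he conjectured the bound $\lfloor (n-(r-1)m)/r\rfloor$.

His proof for prime $r$ uses distributions that we call *dealings*. The cookies form a row and the children sit in a circle. We move along the row, giving everything to the child indicated by a pointer. The pointer advances one seat at the end of each cookie. A *cut of size* $a\in\{1,\dots,r-1\}$, made inside a cookie or between two cookies, moves the pointer back $a$ seats. The cut is *good* if $a=1$ and *bad* otherwise. Good cuts do not disturb the turns in which the full cookies are handed out.

Soberón finds a fair dealing with at most $(r-1)m$ cuts, of which at most $\lfloor (r-1)m/2\rfloor$ are bad. He observes that a dealing without bad cuts would give the conjectured bound.

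In this paper, we study how far this method can be improved. We first ask what it costs to keep the turns exactly. In a *round-robin distribution*, we set aside some cookies and give the others, in their original order, to children $1,2,\dots,r,1,2,\dots$. The cookies set aside may be shared in any way. Let $R(r,m)$ be the least $s$ such that every row has a fair round-robin distribution with at most $s$ cookies set aside.

**Theorem 1.1.** *Let $r\ge2$ and $m\ge1$. Let $H(r)=\sum_{1\le k<r/2}\lceil r/k\rceil$, increased by $1$ if $r$ is even. Then*
$$mr\ln(r/2)\le mH(r)\le R(r,m)\le\binom r2m .$$
*Moreover, $R(2,m)=m$, $R(3,m)=3m$, and $R(4,m)=5m$.*

In particular, $(r-1)m$ cookies are not enough for any $r\ge3$, even with one kind of frosting. The same construction shows that many bad cuts are unavoidable.

**Theorem 1.2.** *For all $r\ge2$ and $m\ge1$, there is a row in which every fair dealing with $s$ cuts, $b$ of them bad, satisfies*
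$$s+b\ge (r-1)m+\left\lfloor\frac{r-1}2\right\rfloor m\qquad\text{and}\qquad s\ge mr\ln\frac{mr}{2(b+m)} .$$

By the first inequality, Soberón's bound on bad cuts is optimal for every odd prime. By the second, a dealing with $Crm$ cuts may still need $\frac12e^{-C}rm-m$ bad cuts. With more work, we can bound the number of full cookies itself.

**Theorem 1.3.** *Every row of $n$ cookies has a fair dealing with at most $(r-1)m$ cuts that gives each child at least $\lfloor n/r-(r-1)m/2\rfloor$ full cookies.*

*If $r$ is an odd prime and $n$ is large enough in terms of $r$ and $m$, there is a row in which every fair dealing with at most $(r-1)m$ cuts gives some child at most*
$$\frac nr-\frac m8\ln\frac r2$$
*full cookies. For $r=3$, this can be replaced by $\lfloor n/3\rfloor-m$, which is optimal.*

For three children, the bound proved in [Sob25] is $\lfloor (n-m)/3\rfloor-m$ and the conjectured one is $\lfloor (n+m)/3\rfloor-m$. The exact guarantee for dealings lies halfway between them. Our examples do not contradict the conjecture, which allows arbitrary distributions.

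The topological method does not need the frosting to be additive. Describe a share by the vector $x\in[0,1]^n$ of fractions of the cookies that it contains, and call any continuous function of $x$ a *valuation*. A distribution is fair if each of $m$ given valuations takes the same value on all shares.

**Theorem 1.4.** *Let $r$ be prime. For $m$ arbitrary continuous valuations, the analogue of $R(r,m)$ is exactly $\binom r2m$. The lower bound holds for nondecreasing polynomial valuations.*

We prove Theorem 1.1 by treating the characters of $\mathbb Z_r$ separately. This leads to a rotating version of the Hobby–Rice theorem. For $0<\theta\le\pi$, let $s(\theta,m)$ be the least $s$ with the following property. For all $f_1,\dots,f_m\in L^1([0,1];\mathbb C)$, there are points $0=t_0\le\dots\le t_{s+1}=1$ such that
$$\sum_{u=0}^{s}e^{iu\theta}\int_{t_u}^{t_{u+1}}f_j=0\qquad\text{for }j=1,\dots,m .$$

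**Theorem 1.5.** *There is an absolute constant $C$ such that $m\lceil2\pi/\theta\rceil\le s(\theta,m)\le Cm/\theta$. The lower bound is exact when $2\pi/\theta$ is an integer.*

The closest results we know concern smooth phases. Lazarev and Lieb [LL13] showed that some smooth function $e^{i\phi}$ is orthogonal to all the $f_j$. The proof of Frick and Superdock [FS19] gives a nondecreasing $\phi$ that increases by at most $2\pi m$. In Theorem 1.5 the steps are prescribed, and for irrational $\theta/\pi$ there is no finite group acting on the values.

We fix notation in Section 2 and prove the upper bounds for cookies in Section 3. Section 4 explains the main construction, and Section 5 proves the lower bounds in Theorems 1.1, 1.2, and 1.4. We prove Theorem 1.3 in Section 6 and Theorem 1.5 in Section 7. Section 8 discusses ordinary necklaces and the remaining gap.

## 2. Notation and definitions

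Cookie $h$ is the interval $[h-1,h]$, and the children are the elements of $\mathbb Z_r$. Each kind of frosting is a finite absolutely continuous measure on $[0,n]$. In the examples for Theorems 1.1–1.3, it is uniform on each cookie. We divide the row into *rounds* of $r$ consecutive cookies.

A dealing is a step function $\ell:[0,n]\to\mathbb Z_r$, and the point $t$ of cookie $h$ goes to child $h-\ell(t)$. A cut of size $a$ is a jump of $\ell$ by $a$. The *cost* of $\ell$ is the sum of the sizes of its cuts. Adding a constant to $\ell$ only renames the children.

The following lemma is the topological step of [Sob25], which is based on a construction of Vučić and Živaljević [VŽ93].

**Lemma 2.1.** *Let $q\ge2$, and let $\mathbb Z_q$ act linearly on an $s$-dimensional real vector space $U$, freely on $U\setminus\{0\}$. Let $f$ be an equivariant map from $\mathbb Z_q$-valued step functions to $U$ that is continuous in the endpoints of the steps, with empty steps allowed. Then $f$ has a zero with at most $s$ cuts, at most $\lfloor s/2\rfloor$ bad cuts, and cost at most $qs/2$.*

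*Proof.* The join $\mathbb Z_q^{*(s+1)}$ parametrizes step functions with $s+1$ steps. Let $Q\subset\mathbb Z_q*\mathbb Z_q$ be the cycle formed by the edges $(x,x)$ and $(x,x+1)$. Let $K$ be the join of $\lceil s/2\rceil$ copies of $Q$, together with one copy of $\mathbb Z_q$ if $s$ is even. Then $K$ is a free, $(s-1)$-connected $\mathbb Z_q$-complex.

Dold's theorem [Dol83] says that such a complex has no equivariant map to a free complex of dimension $s-1$. Hence $f$ has a zero on $K$. There, the first, third, fifth, … jumps are $0$ or $1$, which gives the three bounds. ∎

Let $W\subset\mathbb R^{\mathbb Z_r}$ be the space of vectors with sum zero. Let $e_c$ be the orthogonal projection to $W$ of the $c$-th standard basis vector, and let $g$ be the isometry with $ge_c=e_{c-1}$. The *curve* of a frosting $\mu$ is
$$\gamma(t)=\int_0^te_{\lceil\tau\rceil}\,d\mu(\tau).$$
For any continuous curve $\gamma$ in $W$ and any step function $\ell$ with value $\ell_u$ on $(t_u,t_{u+1})$, put
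$$F_\gamma(\ell)=\sum_{u=0}^sg^{\ell_u}\bigl(\gamma(t_{u+1})-\gamma(t_u)\bigr).$$
For the curve of a frosting, this is the projection to $W$ of the vector of amounts that the children receive. It vanishes exactly when that frosting is shared equally. Note that
$$|F_\gamma(\ell)-F_\Gamma(\ell)|\le2(s+1)\|\gamma-\Gamma\|_\infty. \tag{2.1}$$

**Lemma 2.2.** *Up to reparametrization, every continuous curve in $W$ starting at $0$ is a uniform limit of curves of rows. The largest amount of frosting on a cookie can be made to tend to zero.*

*Proof.* Subdivide the curve finely, and use one round for each piece. If the piece has displacement $d\in W$, put the amount $d_h-\min_cd_c$ on the cookie congruent to $h$ modulo $r$. Since $\sum_ce_c=0$, this round has displacement $d$. It carries at most $2r|d|$ frosting. ∎

Finally, let $\omega=e^{2\pi i/r}$. We use the Fourier coordinates $\hat x(k)=\sum_cx_c\omega^{-kc}$ on $W$, for $1\le k\le r/2$. They are independent complex coordinates, except that $\hat x(r/2)$ is real. The map $g$ multiplies $\hat x(k)$ by $\omega^k$.

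## 3. Simple proofs of the upper bounds

**Lemma 3.1.** *After renaming the children cyclically, a dealing of cost at most $s$ is a round-robin distribution with at most $s$ cookies set aside.*

*Proof.* Regard $\ell$ as a nondecreasing integer function that starts at $0$ and ends at its cost. Let $P_0=0$, and let $P_h=h-\ell(h^-)$ be the position of the pointer at the end of cookie $h$. Then $P_h\le P_{h-1}+1$. If equality holds, all of cookie $h$ goes to child $P_h$.

Since $P_n\ge n-s$, the sequence reaches each of $1,\dots,n-s$ for the first time, in this order. Keep the cookies at which this happens and set aside the others. ∎

**Lemma 3.2.** *Every row has a fair dealing with at most $(r-1)m$ cuts and cost at most $\binom r2m$. For $r=4$, the cost can be made at most $5m$.*

*Proof.* We use induction on $r$, the case $r=1$ being trivial. Write $r=dp$ with $p$ prime. Take a fair dealing $\ell'$ for $d$ children, regarded as a nondecreasing integer function.

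For any $\mathbb Z_p$-valued step function $\ell''$, the dealing $\ell'+d\ell''$ gives each residue class of children modulo $d$ its fair total. The deviations from the fair shares therefore lie in the subspace $U\subset W^m$ of vectors with sum zero on each class. This subspace has dimension $(r-d)m$, and $g^d$ generates a free action of $\mathbb Z_p$ on $U\setminus\{0\}$.

Lemma 2.1 gives a fair dealing with at most $(d-1)m+(r-d)m$ cuts. Its cost is at most
$$\binom d2m+\frac{r(r-d)}2m\le\binom r2m .$$
For $r=4$ and $d=2$, the left side is $5m$. ∎

These lemmas give the upper bounds in Theorem 1.1 and the first claim of Theorem 1.3. For prime $r$, we can also apply Lemma 2.1 to the values of $m$ continuous valuations, projected to $W^m$. With Lemma 3.1, this gives the upper bound in Theorem 1.4.

## 4. Intuitive idea of the main proof and an inequality

It is easy to force some bad cuts. Spread a frosting evenly over $r-1$ consecutive cookies, and allow $r-1$ cuts. Each of these cookies must be cut once. Two consecutive good cuts would give two entire cookies to a single pair of children, which is too much. However, this example is harmless for round-robin distributions, since we can set its cookies aside.

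Instead, we use a long stretch of very light cookies. Cookie $h$ carries an amount proportional to $1+\cos(2\pi kh/r-t)$, where $t$ increases slowly from $0$ to almost $2\pi$. Such a stretch affects essentially only the $k$-th Fourier coordinate.

Each cookie set aside rotates the later contributions by $2\pi k/r$, while the drift of $t$ rotates them in the opposite direction. The next lemma shows that the contributions cannot cancel until our rotations complete a full turn. This takes at least $r/k$ cookies, and adding over $k$ gives a harmonic sum.

**Lemma 4.1.** *Let $0<\Phi<2\pi$, and let $\phi:[0,\Phi]\to[0,\Phi]$ be a nondecreasing step function. Then*
$$\left|\int_0^\Phi e^{i(\phi(t)-t)}\,dt\right|\ge2\sin\frac\Phi2 .$$

This is a version for arcs of a classical consequence of the Radó–Kneser–Choquet theorem: an orientation-preserving circle homeomorphism has a nonzero first Fourier coefficient (see [Dur04]). We give a direct proof.

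*Proof.* We may set $\phi(0)=0$ and $\phi(\Phi)=\Phi$. The function $\psi(t)=t-\phi(t)$ starts and ends at $0$. It has slope $1$ between its jumps, and it only jumps down. Let $\alpha=\inf\psi$, $\beta=\sup\psi$, and $w=\beta-\alpha$.

All but finitely many values in $[\alpha,\beta]$ are attained on a piece of slope $1$. Thus, the image of Lebesgue measure under $\psi$ is Lebesgue measure on $[\alpha,\beta]$ plus a nonnegative measure on that interval of mass $\Phi-w$. In particular, $w\le\Phi<2\pi$, and
$$\int_0^\Phi\cos\Bigl(\psi(t)-\frac{\alpha+\beta}2\Bigr)dt\ \ge\ 2\sin\frac w2+(\Phi-w)\cos\frac w2 .$$
The derivative of the right side in $w$ is $-\frac12(\Phi-w)\sin(w/2)\le0$. Its minimum is therefore $2\sin(\Phi/2)$, attained at $w=\Phi$. ∎

## 5. Main proof

Throughout this section, $\Phi=2\pi(r-1)/r$.

**Lemma 5.1.** *Given $r$, $m$, and $S$, there is a row divided into stretches $I_{j,k}$, for $1\le j\le m$ and $1\le k\le r/2$, with the following property. Suppose that a dealing has at most $S$ cuts and can be made fair by redistributing at most $S$ cookies. Then, for $k<r/2$, the sizes $a$ of the cuts interior to $I_{j,k}$ satisfy*
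$$\sum(ka\bmod r)\ge r. \tag{5.1}$$
*If $r$ is even, each $I_{j,r/2}$ has an interior cut.*

*Proof.* Build a curve $\Gamma$ in $W$ from one piece for each $k$, along which only the $k$-th Fourier coordinate changes. For $k<r/2$, parametrize the piece by $[0,\Phi]$ and let that coordinate have derivative $e^{-it}$. For $k=r/2$, let it increase linearly by $1$.

For $k<r/2$, the $k$-th coordinate of $F_\Gamma(\ell)$ is
$$\int_0^\Phi\omega^{k\ell(t)}e^{-it}\,dt .$$
If (5.1) fails on this piece, then $\omega^{k\ell}$ is a unimodular constant times $e^{i\phi}$, with $\phi$ as in Lemma 4.1. The coordinate then has modulus at least $2\sin(\Phi/2)$. If the piece for $k=r/2$ has no cut, its coordinate is $\pm1$. In either case, $|F_\Gamma(\ell)|\ge\delta$ for some $\delta>0$ that depends only on $r$.

By Lemma 2.2, there is a row whose curve is within $\varepsilon$ of $\Gamma$ and whose cookies each carry at most $\varepsilon$ frosting. Concatenate $m$ copies, using frosting $j$ on copy $j$. Replacing $\Gamma$ by this row changes $F$ by at most $2(S+1)\varepsilon$, by (2.1). Redistributing $S$ cookies changes it by at most $2S\varepsilon$. It suffices to take $(4S+2)\varepsilon<\delta$. ∎

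*Proof of Theorems 1.1 and 1.2.* Apply Lemma 5.1 with $S=mr^2$. All the required lower bounds on $s$ hold trivially if $s>S$.

Consider a fair round-robin distribution with $s\le S$ cookies set aside. Outside those cookies, it agrees with the dealing that has one good cut inside each of them. By (5.1), each stretch with $k<r/2$ contains at least $\lceil r/k\rceil$ of these cuts. Hence $s\ge mH(r)$. We have $H(r)\ge r\sum_{k<r/2}1/k\ge r\ln(r/2)$. The values $H(2)=1$, $H(3)=3$, and $H(4)=5$ match Lemma 3.2. This proves Theorem 1.1.

Now consider a fair dealing with $s\le S$ cuts, $b$ of them bad. There are $M=m\lfloor(r-1)/2\rfloor$ stretches with $k<r/2$. By (5.1), each has at least two cuts. One without bad cuts has at least $r/k>2$. So each contributes at least $3$ to $s+b$. Adding the stretches with $k=r/2$ gives the first inequality of Theorem 1.2.

For the second inequality, list the $M$ stretches by increasing $k$. The $u$-th has $k\le(u+m-1)/m$, and at most $b$ of them contain a bad cut. If $b<M$, then
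$$s\ge\sum_{u=b+1}^M\frac{mr}{u+m-1}\ge mr\ln\frac{M+m}{b+m}.$$
Since $M+m\ge mr/2$, the inequality follows. If $b\ge M$, its right side is nonpositive. ∎

With nonadditive valuations, we can use the most expensive frequency, $k=1$, in every stretch, and then take powers.

*Proof of the lower bound in Theorem 1.4.* The case $r=2$ follows from Theorem 1.1, so let $r$ be odd. Take $m(r-1)/2$ stretches $I_{j,k}$, with $1\le j\le m$ and $1\le k<r/2$, each consisting of $N$ rounds. Define
$$z_{j,k}(x)=\frac1{rN}\sum_{u=1}^Ne^{-i\Phi u/N}\sum_{h\text{ in round }u\text{ of }I_{j,k}}\omega^hx_h,$$
$$v_j(x)=\frac1N\sum_hx_h+\sum_k\operatorname{Re}\bigl(z_{j,k}(x)^k\bigr).$$
On $[0,1]^n$ we have $|z_{j,k}|\le1$. Each cookie lies in just one stretch, so every partial derivative of $v_j$ is at least $1/N-1/(2N)>0$.

Consider a round-robin distribution with fewer than $\binom r2m$ cookies set aside. Let $\ell$ be the associated dealing, as above, and let $x^c$ be the share of child $c$. In a round with no cookie set aside, child $c$ gets exactly the cookie $h\equiv c+\ell$. Rescaling $I_{j,k}$ to $[0,\Phi]$, we obtain
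$$z_{j,k}(x^c)=\omega^cZ_{j,k}+O(1/N),\qquad Z_{j,k}=\frac1{r\Phi}\int_0^\Phi\omega^{\ell(t)}e^{-it}\,dt .$$
Also, $\frac1N\sum_hx^c_h=m(r-1)/2+O(1/N)$. The implied constants depend only on $r$ and $m$. It follows that
$$\sum_c\omega^{-kc}v_j(x^c)=\frac r2Z_{j,k}^{\,k}+O(1/N).$$
If the distribution is fair, the left side is zero. However, some stretch has at most $r-1$ cookies set aside. For that stretch, Lemma 4.1 gives $|Z_{j,k}|\ge2\sin(\Phi/2)/(r\Phi)$. This is a contradiction for large $N$. ∎

## 6. Counting full cookies

In this section, $r$ is an odd prime. A dealing of large cost may still give everyone many full cookies, because bad cuts give some children an extra turn. We construct a row in which child $0$ gets few extra turns.

Suppose that a cut of size $a$ inside a cookie passes it from child $c$ to child $c-a$. We say that the cut *favors* the $a-1$ children $c-a+1,\dots,c-1$. Its *loss* is $a/r-1$ if it favors child $0$, and $a/r$ otherwise.

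If $\ell$ starts at $0$ and its cuts lie inside distinct cookies, then
$$\#\{\text{full cookies of child }0\}\le n/r-(\text{total loss}). \tag{6.1}$$
To see this, use the positions $P_h$ from Lemma 3.1. The number $\lfloor P_h/r\rfloor$ increases by one exactly when child $0$ gets a full cookie. It decreases by one exactly when a cut favors child $0$. Its final value is at most $(n-\text{cost})/r$.

**Lemma 6.1.** *Fix sizes $a_1,\dots,a_{r-1}$ and an orientation of $W$. There are children $c_1,\dots,c_{r-1}$ such that the vectors $e_{c_u}-e_{c_u-a_u}$ form a basis with that orientation, and the corresponding cuts have total loss at least*
$$\frac1r\sum_ua_u\qquad\text{or at least}\qquad1+\frac1r\sum_u\bigl((a_u-a)\bmod r\bigr)\quad\text{for some integer }a .$$

*Proof.* For each size $a$, the $r$ vectors $e_c-e_{c-a}$ correspond to the edges of an $r$-cycle. Thus they sum to zero, and any $r-1$ of them form a basis. Exactly $r-a+1$ of them correspond to cuts that do not favor $0$.

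Process the sizes in decreasing order. For each one, choose a vector that does not favor $0$ and is independent of those already chosen. If there is none, postpone that index. Size $1$ is never postponed. At the end, complete the basis using any suitable vectors of the postponed sizes.

If nothing was postponed, we have the first bound. Otherwise, let $a\ge2$ be the last postponed size. At that moment, at least $r-a+1$ vectors had been chosen, all of size at least $a$. So the number of postponed indices is at most
$$\#\{u:a_u\ge a\}-(r-a+1)=a-2-\#\{u:a_u<a\}.$$
The total loss is therefore at least
$$\frac1r\sum_ua_u+\#\{u:a_u<a\}-a+2=\frac1r\sum_u\bigl((a_u-a)\bmod r\bigr)+2-\frac ar .$$

We can reverse the orientation without changing the loss. If two sizes are equal, exchange their vectors. Otherwise size $1$ occurs. Replace its vector by one of size $1$ on the other side of the hyperplane spanned by the rest. ∎

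Put $\lambda=1$ if $r=3$, and $\lambda=\frac18\ln(r/2)$ otherwise. A *pattern* is a sequence $\ell_0,\dots,\ell_{r-1}\in\mathbb Z_r$ in which consecutive entries differ. It is *lossy* if, for its jump sizes, there are bases as in Lemma 6.1 of both orientations with total loss at least $\lambda$.

**Lemma 6.2.** *There is a curve $\Gamma:[0,1]\to W$ such that every zero of $F_\Gamma$ with at most $r-1$ cuts has exactly $r-1$ cuts and a lossy pattern.*

*Proof.* For $r=3$, use the curve from Lemma 5.1. A zero has cost at least $3$, so it has two cuts. Both bounds in Lemma 6.1 are then at least $1$.

For $r>3$, let $\Gamma$ consist of $(r-1)/2$ segments. Along the $k$-th, only the $k$-th Fourier coordinate changes, and it increases by $1$. That coordinate of $F_\Gamma(\ell)$ is a convex combination of the values of $\omega^{k\ell}$ on the segment. No two $r$-th roots of unity are antipodal, so each segment needs two interior cuts. Hence it has exactly two.

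The three values do not lie in an open half-plane. Writing $\|x\|$ for the distance from $x$ to $\mathbb Z$, we get
$$\|ka_{2k-1}/r\|+\|ka_{2k}/r\|\ge\tfrac12 .$$
Fix $a$ and put $d_u=(a_u-a)\bmod r$. Since $\|ka_u/r\|\le\|ka/r\|+kd_u/r$,
$$\frac1r\sum_ud_u\ge\sum_{1\le k<r/2}\frac{\Lambda(ka/r)}k,\qquad\text{where }\Lambda(x)=\max\bigl\{0,\tfrac12-2\|x\|\bigr\}.$$
For $a=0$, the right side is at least $\frac12\ln(r/2)$.

The function $\Lambda$ is twice the convolution of the indicator of $[-\frac18,\frac18]$ with itself. Thus $\Lambda(x)=\frac18+\sum_{q\ge1}b_q\cos2\pi qx$, with $b_q\ge0$ and $\sum b_q=\frac38$. Young's inequality [You13] states that $\sum_{k=1}^K\cos(kx)/k\ge-1$ for all $K$ and all real $x$. So for every $a$, the right side is at least $\frac18\ln(r/2)-\frac38$. Both bounds in Lemma 6.1 are therefore at least $\lambda$. ∎

*Proof of the second part of Theorem 1.3.* Let $\Delta=\{0\le t_1\le\dots\le t_{r-1}\le1\}$. Given a curve $\gamma$ and a vector $\rho\in W$, a *solution* is a pattern together with a point of $\Delta$ at which $\rho+F_\gamma=0$. We can write
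$$F_\gamma=g^{\ell_{r-1}}\gamma(1)-g^{\ell_0}\gamma(0)+\sum_{u=1}^{r-1}A_u\gamma(t_u),\qquad A_u=g^{\ell_{u-1}}-g^{\ell_u}.$$
Each $A_u$ is invertible on $W$, since $r$ is prime.

By Lemma 6.2 and compactness, there is $\delta>0$ such that $|F_\Gamma|>2\delta$ on $\partial\Delta$ for every pattern, and on all of $\Delta$ for patterns that are not lossy. We keep $\gamma$ close enough to $\Gamma$ that $|F_\gamma|>\delta$ there. We also keep $\rho$ so small that a round with displacement $\rho$ carries less than $\delta$ frosting. Then all solutions are interior and lossy.

We modify $\gamma$ and $\rho$ in four steps. By compactness, a sufficiently small modification can only produce solutions near the previous ones.

*Step 1: finitely many solutions.* Take $\gamma$ piecewise linear and $\rho$ generic. There are then finitely many solutions. At each one, no $t_u$ is a corner of $\gamma$, and the matrix $J$ with columns $A_u\gamma'(t_u)$ is invertible.

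*Step 2: different solutions share no cut point.* We can translate $\gamma$ by a small vector $\xi$ near one cut point, interpolating linearly so that it is unchanged near the other cut points and the ends. A solution whose $u$-th cut is at that point moves by $-J^{-1}A_u\xi$. Solutions that do not use the point stay fixed.

Suppose that two solutions have different sets of cut points. Translating near a point used by only one of them moves that solution by an arbitrary small vector. So we can make the two sets disjoint.

Suppose instead that they have the same cut points, and write $J,A_u$ and $\tilde J,\tilde A_u$ for their matrices. Adding $\xi$ to $\rho$ moves them by $-J^{-1}\xi$ and $-\tilde J^{-1}\xi$. If neither kind of modification could separate them, we would have $J=\tilde J$ and $A_u=\tilde A_u$ for all $u$. But $A_ue_0=e_{-\ell_{u-1}}-e_{-\ell_u}$ determines $\ell_{u-1}$ and $\ell_u$, so the solutions would be equal. We can therefore reduce to the previous case.

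Small modifications preserve earlier separations, so we can treat all pairs in turn.

*Step 3: prescribing the tangents.* Fix a solution. We claim that we can replace the $u$-th column of $J$ by any vector $v$ that preserves the sign of $\det J$, without changing the set of solutions.

Let $\sigma$ be the linear functional that is $1$ on this column and $0$ on the others. Then $\sigma(v)>0$. For small $\eta$, redefine
$$\gamma(t)=\gamma(t_u)+(t-t_u)A_u^{-1}v\qquad\text{for }|t-t_u|\le\eta,$$
and interpolate linearly to the old curve at $t_u\pm2\eta$. This changes $\gamma$ by $O(\eta)$. By Step 2, it does not change the equations near any other solution.

In a neighborhood of $t_u$ that does not depend on $\eta$, the number $\sigma\bigl(A_u(\gamma(t)-\gamma(t_u))\bigr)$ has the sign of $t-t_u$. Applying $\sigma$ to the equation forces the $u$-th cut to stay at $t_u$. The other cuts then stay fixed as well, by independence of their columns. This proves the claim.

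Any two bases with the same orientation are related by finitely many such replacements. Indeed, this holds for nearby bases, and the set of bases with a given orientation is connected. So at every solution we can make the columns equal to a basis $e_{c_u}-e_{c_u-a_u}$ with total loss at least $\lambda$. Equivalently,
$$\gamma'(t_u)=e_{c_u+\ell_{u-1}} .$$

*Step 4: passing to cookies.* Apply the construction of Lemma 2.2 with a fine subdivision in which the cut points are interior to distinct pieces. A piece with direction $e_h$ becomes a round with frosting only on the cookie congruent to $h$. After collapsing empty cookies in the parametrization, the new curve agrees with $\gamma$ on fixed neighborhoods of the cut points. It therefore has the same solutions. In each solution, the $u$-th cut lies inside a cookie and passes it from child $c_u$ to child $c_u-a_u$.

The final row starts with one round that has displacement $\rho$ for each of the $m$ frostings. It continues with $m$ copies of the row just constructed, one for each frosting, and ends with as many empty cookies as we need.

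Take a fair dealing with at most $(r-1)m$ cuts. On each copy we have $|F_\gamma|<\delta$, because the first round carries less than $\delta$ of that frosting. So each copy has exactly $r-1$ interior cuts, and there are no other cuts. Rename the children so that $\ell=0$ on the first round. The dealing then gives a solution on each copy, and its total loss is at least $m\lambda$. The theorem follows from (6.1). ∎

## 7. Proof of Theorem 1.5

For the lower bound, put $\Phi=(\lceil2\pi/\theta\rceil-1)\theta<2\pi$. Let the $f_j$ be rescaled copies of $e^{-it}$, $t\in[0,\Phi]$, on disjoint intervals. By Lemma 4.1, the interior of each interval must contain at least $\lceil2\pi/\theta\rceil$ of the points $t_u$, counted with multiplicity.

If $q=2\pi/\theta$ is an integer, Lemma 2.1 with $U=\mathbb C^m$ gives a zero of cost at most $qm$. Replacing each cut of size $a$ by $a$ equal points shows that $s(\theta,m)=qm$.

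For general $\theta$, we use a degree argument of the kind used for designs by Kane [Kan15] and by Bondarenko, Radchenko, and Viazovska [BRV13]. Our interpolation step follows Kane's idea. The additional difficulty is that our points must stay ordered. We handle it with a partition of $[0,1]$ that depends on the test direction.

Choose a positive integer $L$ with $2\pi/3\le L\theta\le4\pi/3$, and put $\zeta=e^{iL\theta}$ and $N=1500m$. It suffices to solve the problem with $6N$ steps and values $1,\zeta,\zeta^2,\dots$, since repeating each point $L$ times gives $s(\theta,m)\le6NL\le12000\pi m/\theta$. The case $\zeta=-1$ was settled above, so assume that $\zeta$ is not real. We may also assume that the $f_j$ are linearly independent over $\mathbb C$.

For $z\in\mathbb C$, the numbers $x_u=\operatorname{Re}(\zeta^uz)$ satisfy
$$x_{u-1}+\beta x_u+x_{u+1}=0,\qquad\beta=-2\cos L\theta\in[1,2].$$
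For $0\le w<N$, define the norm $\|z\|_w=\max\{|x_{6w}|,|x_{6w+1}|,|x_{6w+2}|\}$. The recurrence has two consequences.

- (a) Among any three consecutive $x_u$, the largest is at least one third of the largest absolute value.
- (b) The numbers $|x_{6w}|,\dots,|x_{6w+5}|$ are at most $1,1,1,3,7,17$ times $\|z\|_w$, respectively.

*Choosing the partition.* For a unit vector $y\in\mathbb C^m$, the curve $z_y(t)=\int_0^t\sum_j\bar y_jf_j$ is not constant. Consider partitions of $[0,1]$ into consecutive intervals $I_0,\dots,I_{N-1}$. By compactness, there is $\varepsilon>0$ such that, for every $y$ and every partition, some $z_y(I_w)$ has diameter at least $2\varepsilon$ in $\|\cdot\|_w$. Put
$$D_w=\operatorname{diam}_wz_y(I_w)+\varepsilon|I_w|.$$

For each $y$, there is a partition in which all the $D_w$ are equal. This follows from the KKM lemma, applied to the closed sets where $D_w$ is maximal, since an interval of length zero is never maximal.

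The partition is unique. Given two different partitions, each has an interval strictly contained in the corresponding interval of the other, and $D_w$ increases strictly under inclusion. By uniqueness and compactness, the partition and the common value $D(y)$ depend continuously on $y$. Since $D(y)\ge2\varepsilon$, all the diameters lie in $[D(y)/2,D(y)]$.

*Choosing the points.* We divide $I_w$ into six steps, with values $\zeta^{6w},\dots,\zeta^{6w+5}$. Describe their relative lengths by a point $\tau$ of a simplex. Let $G_w(y,\tau)$ be the sum, over these steps, of the terms $\operatorname{Re}\bigl(\zeta^u(z_y(t_{u+1})-z_y(t_u))\bigr)/D(y)$. This function is continuous, and $G_w\ge-30$ by (b).

Some initial segment of $I_w$ has displacement of norm at least $D(y)/4$. Give it the best of the first three values, and give the rest of $I_w$ the best of the last three. By (a), this makes $G_w\ge1/12$.

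Triangulate the sphere $S^{2m-1}$ so finely that each $G_w(\cdot,\tau)$ varies by at most $1/24$ on each simplex. Order the vertices. For each vertex $p$ and each $w$, choose $\tau_w(p)$ with $G_w(p,\tau_w(p))\ge1/12$.

Given $y$, divide $[0,N]$ into consecutive intervals $B_p$ whose lengths are proportional to the barycentric coordinates of $y$. Set
$$\tau_w(y)=\sum_p\bigl|B_p\cap[w,w+1]\bigr|\,\tau_w(p).$$
This is continuous in $y$. For all but at most $2m$ indices $w$, it equals $\tau_w(p)$ for a vertex $p$ of a simplex containing $y$. Hence
$$\sum_wG_w(y,\tau_w(y))\ge\frac{N-2m}{24}-60m>0 .$$

Let $X$ be the simplex of partitions of $[0,1]$ into $6N$ steps, and let $F:X\to\mathbb C^m$ list the $m$ sums that should vanish. We have built a continuous map $T:S^{2m-1}\to X$ with $\operatorname{Re}\langle F(T(y)),y\rangle>0$. So $F\circ T$ is homotopic in $\mathbb C^m\setminus\{0\}$ to the inclusion of the sphere. Since $X$ is contractible, $F$ must have a zero. ∎

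## 8. Remarks

A dealing of a single cookie with nonuniform frosting is a necklace splitting in which the thieves take the pieces in cyclic order, with empty pieces allowed. A logarithmic factor is needed here too, even with two colors.

**Proposition 8.1.** *Let $q\ge1$ and $r\ge11\cdot8^q$. There is a continuous necklace with two colors for which every fair splitting in cyclic order needs more than $q/8$ passes around the $r$ thieves.*

*Proof.* Take consecutive regions $E_1,\dots,E_q$, where $E_v$ has length $4^v$. On $E_v$, let a function $y$ zigzag between $0$ and $2^{-v}$ with slopes $\pm1$, starting and ending at $0$. Color each point by the sign of the slope. In a fair splitting, each thief receives length less than $2^{-q}/8$.

Suppose that there are $T\le q/8$ passes. Put a marker at the start of each pass. For each thief in order, move all the markers across that thief's pieces. The sum $Y$ of the values of $y$ at the markers returns to its initial value after each thief. So $Y$ always stays within $2^{-q}/8$ of that value.

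Let marker $j$ start in $E_{v(j)}$, and put $w_v=\sum_{j:\,v(j)\ge v}2^{v-v(j)}$. Since $\sum_vw_v\le2T$, some $w_v$ is at most $1/4$. Then no marker starts in $E_v$, so one marker crosses all of it. The markers to its right contribute between $0$ and $2^{-v}/4$ to $Y$.

Each time this marker crosses a slope of $E_v$, the markers to its left must therefore travel at least $2^{-v}/2$. In total, they travel at least $4^v/2$. However, they move along disjoint parts of $E_1\cup\dots\cup E_{v-1}$, which has length less than $4^v/3$. This is a contradiction. ∎

We have not determined $R(r,m)$ for $r\ge5$, nor its order of growth in $r$. The first open case is $8m\le R(5,m)\le10m$. Theorem 1.5 with $\theta=2\pi k/r$ shows that a single frequency can always be balanced at cost $O(mr/k)$. Thus, constructions that place different frequencies in disjoint stretches can improve Theorem 1.1 by at most a constant factor. We expect the same for all rows.

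**Conjecture 8.2.** *There is an absolute constant $C$ such that $R(r,m)\le Cmr\ln r$ for all $r\ge2$ and $m\ge1$.*

By Theorem 1.4, a proof would have to use more than the continuity and symmetry of the test map.

## References

[AM17] M. Alishahi and F. Meunier, *Fair splitting of colored paths*, Electron. J. Combin. **24** (2017), arXiv:1704.02921.

[Alo87] N. Alon, *Splitting necklaces*, Adv. Math. **63** (1987), 247–253.

[BRV13] A. Bondarenko, D. Radchenko, and M. Viazovska, *Optimal asymptotic bounds for spherical designs*, Ann. of Math. **178** (2013), 443–452.

[Dol83] A. Dold, *Simple proofs of some Borsuk–Ulam results*, Contemp. Math. **19** (1983), 65–69.

[Dur04] P. Duren, *Harmonic mappings in the plane*, Cambridge University Press, 2004.

[FS19] F. Frick and M. Superdock, *A nonlinear Lazarev–Lieb theorem: $L^2$-orthogonality via motion planning*, arXiv:1906.04417 (2019).

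[HR65] C. R. Hobby and J. R. Rice, *A moment problem in $L_1$ approximation*, Proc. Amer. Math. Soc. **16** (1965), 665–670.

[Kan15] D. M. Kane, *Small designs for path-connected spaces and path-connected homogeneous spaces*, Trans. Amer. Math. Soc. **367** (2015), arXiv:1112.4900.

[LL13] O. Lazarev and E. H. Lieb, *A smooth, complex generalization of the Hobby–Rice theorem*, Indiana Univ. Math. J. **62** (2013), arXiv:1205.5059.

[Sob25] P. Soberón, *Fair distribution of bundles*, arXiv:2507.13421 (2025).

[VŽ93] A. Vučić and R. T. Živaljević, *Note on a conjecture of Sierksma*, Discrete Comput. Geom. **9** (1993), 339–349.

[You13] W. H. Young, *On a certain series of Fourier*, Proc. London Math. Soc. (2) **11** (1913), 357–366.
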